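# Inertia, precision and the worst-case cost of solving Newton's equation by a perturbed Lanczos process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncated Newton methods may solve an indefinite Newton equation by SYMMBK, which couples the Lanczos process, without reorthogonalization, with the Bunch and Kaufman decomposition. We study the worst-case number of inner iterations when the Lanczos process commits arbitrary local errors of size $u$, as in Paige's rounding error model, and the tridiagonal systems are solved exactly. Let the Hessian have condition number at most $\kappa$, and at most $r_+$ positive and $r_-$ negative distinct eigenvalues. Suppose that $\kappa\to\infty$, $\log\kappa\ll\log(1/u)=\kappa^{o(1)}$ and $r_\pm/(\log\kappa\,\log(1/u))\to\theta_\pm\in[0,\infty]$. We prove that, for tolerances between $u$ and $1/2$, the residual test is met after $\kappa^{\alpha+o(1)}$ iterations in the worst case, where

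$$\pi\alpha=\arctan(\pi\theta_+/\alpha)+\arctan(\pi\theta_-/\alpha).$$

We also give two-sided bounds for $u=\kappa^{-c}$, $c\ge10$. In that case polylogarithmically many negative eigenvalues already raise the cost from $\kappa^{1/2+o(1)}$ to $\kappa^{1+o(1)}$. The lower bound is attained by an explicit process, whose only error is a constant bias in the diagonal Lanczos coefficients.

**Keywords** Truncated Newton method · SYMMBK · Lanczos process · Finite precision · Inertia · Green function

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is twice continuously differentiable and possibly nonconvex. At each outer iteration, a Truncated Newton method applies a Krylov solver to Newton's equation

$$Ad=b,\qquad A=\nabla^2f(x),\quad b=-\nabla f(x), \tag{1.1}$$

until the relative residual drops to a tolerance $\varepsilon$. We scale (1.1) so that $\|b\|=1$ and the spectrum of $A$ lies in $[-1,-1/\kappa]\cup[1/\kappa,1]$.

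The SYMMBK algorithm [6] factorizes the Lanczos tridiagonal matrix with $1\times1$ and $2\times2$ pivots [4], so it need not stop when it meets negative curvature. Caliciotti, Fasano, Potra and Roma [5] adapted it to produce gradient-related directions, and in [10] it also supplies negative curvature directions. These works leave open what it costs to continue the inner iterations on an indefinite Hessian.

Up to logarithms, positive definite systems require $\sqrt\kappa$ iterations and indefinite ones require $\kappa$. Neither order can be improved in general [9]. In exact arithmetic a few negative eigenvalues do little harm, because each can be removed by a root of the residual polynomial, like the outliers in [3]. However, SYMMBK does not store the Lanczos vectors, and these soon lose orthogonality. The relevant object is therefore the following.

**Definition 1.1** A *$u$-run* of length $k$ for $(A,b)$ consists of unit vectors $q_1=b,q_2,\dots,q_{k+1}$, real numbers $\delta_j$ and numbers $\gamma_{j+1}\ge0$ such that, with $\gamma_1=0$ and $q_0=0$, for $1\le j\le k$

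$$Aq_j=\gamma_jq_{j-1}+\delta_jq_j+\gamma_{j+1}q_{j+1}+f_j,\qquad \|f_j\|\le u,\qquad \gamma_{j+1}|q_j^Tq_{j+1}|\le u. \tag{1.2}$$

By Paige's analysis [15], the usual stable floating point implementation gives a $u$-run once its vectors are normalized. There $u$ is the unit roundoff times a low degree polynomial in $n$. Inexact Hessian-vector products are covered by (1.2) too.

Greenbaum [11] proved that such runs behave as exact runs for a larger matrix, whose eigenvalues lie in tiny intervals around those of $A$. Experiments in [12] indicate that this model is realistic. The closest earlier result to ours is due to Musco, Musco and Sidford [14]. They constructed positive definite matrices with polylogarithmically many eigenvalues for which Greenbaum's *upper bound* cannot guarantee fewer than $\Omega(\kappa^{1/5})$ iterations. They asked whether less than a power of $\kappa$ can be expected in finite precision on favorable spectra. Related questions on precision are listed in [2].

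Here we answer this question for the error model (1.2), for every inertia. Suppose that $A$ has at most $r_+$ positive and $r_-$ negative distinct eigenvalues, and that $u\le\varepsilon\le1/2$. Let $\kappa\to\infty$ with $\log\kappa\ll\log(1/u)=\kappa^{o(1)}$. Then the worst-case number of iterations is $\kappa^{\alpha+o(1)}$, where

$$\pi\alpha=\arctan\frac{\pi\theta_+}{\alpha}+\arctan\frac{\pi\theta_-}{\alpha} \tag{1.3}$$

and $\theta_\pm$ is the limit of $r_\pm/(\log\kappa\,\log(1/u))$. The classical exponents $1/2$ and $1$ correspond to $(\theta_+,\theta_-)=(\infty,0)$ and $(\infty,\infty)$.

Our lower bound concerns actual $u$-runs on matrices with simple eigenvalues, rather than the strength of an estimate. It is a worst case over the errors allowed by (1.2), and we make no such claim for a specific rounding mode.

Section 2 collects preliminaries. Section 3 states the main theorem and proves its two halves. Section 4 draws consequences for Newton's equation, and Sect. 5 concludes.

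Norms are Euclidean and $e_i$ is the $i$th unit vector. Throughout,

$$\ell=\log\kappa,\qquad B=\log(1/u).$$

## 2 Preliminaries

Given a $u$-run, let $Q_j=(q_1\cdots q_j)$. Let $T_j$ be the symmetric tridiagonal matrix with diagonal $\delta_1,\dots,\delta_j$ and off-diagonal $\gamma_2,\dots,\gamma_j$. The approximate solution of (1.1) and the residual estimate used for truncation are

$$d_j=Q_jT_j^{-1}e_1,\qquad \rho_j=\gamma_{j+1}|e_j^TT_j^{-1}e_1|.$$

We set $\rho_0=1$, and $\rho_j=\infty$ if $T_j$ is singular. When all the $f_i$ vanish, $\rho_j=\|b-Ad_j\|$.

As long as $\gamma_2,\dots,\gamma_{j+1}$ are positive, define polynomials by

$$p_1=1,\qquad \gamma_{j+1}p_{j+1}(z)=(z-\delta_j)p_j(z)-\gamma_jp_{j-1}(z). \tag{2.1}$$

Then $p_{j+1}(z)=\det(zI-T_j)/(\gamma_2\cdots\gamma_{j+1})$, and Cramer's rule gives

$$\rho_j=\frac{\gamma_2\cdots\gamma_{j+1}}{|\det T_j|}=\frac1{|p_{j+1}(0)|}. \tag{2.2}$$

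### 2.1 Perturbed runs as exact runs

We need a version of Greenbaum's theorem in which the intervals have length linear in $u$. We derive it from Paige's unitary augmentation [16, 17], and claim no novelty for this step.

**Lemma 2.1** *For every $u$-run of length $k$ there are a symmetric matrix $\hat A$ and orthonormal vectors $v_1,\dots,v_{k+1}$ such that*

$$\hat Av_j=\gamma_jv_{j-1}+\delta_jv_j+\gamma_{j+1}v_{j+1},\qquad 1\le j\le k, \tag{2.3}$$

*and every eigenvalue of $\hat A$ is within $64k^3u$ of an eigenvalue of $A$.*

*Proof* Put $Q=Q_{k+1}$, $T=T_{k+1}$ with $\delta_{k+1}=0$, and $J=(e_1\cdots e_k)\in\mathbb R^{(k+1)\times k}$. Then $AQJ=QTJ+F$ with $\|F\|\le\sqrt k\,u$.

For an upper triangular matrix $X$ of order $k+1$, let $X'$ be its leading $k\times k$ block, so that $XJ=JX'$. Let $[X]=(XT-TX)J$. For two such matrices,

$$[XY]=X[Y]+[X]Y'. \tag{2.4}$$

Write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. The matrix $UT-TU$ is upper triangular. For $i<j\le k$ its $(i,j)$ entry is that of $Q^TQT-TQ^TQ$, which equals $f_i^Tq_j-q_i^Tf_j$ by the symmetry of $A$. Its $(j,j)$ entry is $\gamma_{j+1}q_j^Tq_{j+1}-\gamma_jq_{j-1}^Tq_j$. Hence $\|[U]\|\le2ku$.

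Let $R=(I+U)^{-1}$ and $S=I-R$. Then

$$(QR)^T(QR)=R+R^T-R^TR=I-S^TS.$$

It follows that $\|S\|\le1$, $\|QR\|\le1$ and $\|R\|\le2$. Since $S^{k+1}=0$, stacking the blocks $QRS^i$, $0\le i\le k$, gives a matrix $V$ with orthonormal columns $v_1,\dots,v_{k+1}$.

By (2.4), $[S]=-[R]=R[U]R'$. Thus $\|[R]\|\le8ku$ and $\|[S^i]\|\le8iku$. For $X=RS^i$ we have

$$AQXJ-QXTJ=FX'-QR[S^i]-Q[R](S^i)',$$

and the norm of this matrix is at most $22k^2u$. So, with $A_0=\mathrm{diag}(A,\dots,A)$ and $V_k=VJ$, the matrix $Z=A_0V_k-VTJ$ satisfies $\|Z\|\le32k^3u$.

Moreover, $V_k^TZ=V_k^TA_0V_k-T_k$ is symmetric. Therefore

$$\hat A=A_0-(I-V_kV_k^T)ZV_k^T-V_kZ^T$$

is symmetric, $\hat AV_k=VTJ$, and $\|\hat A-A_0\|\le2\|Z\|$. Weyl's inequality completes the proof. ∎

If $\hat A$ is nonsingular and $\gamma_{j+1}=0$, then $v_1,\dots,v_j$ span an invariant subspace of $\hat A$. In that case $T_j$ is nonsingular and $\rho_j=0$.

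### 2.2 The truncation test in SYMMBK

Suppose that the Bunch and Kaufman decomposition has completed a block at index $j-1$. The next candidate pivot is $\tilde\delta_j=\det T_j/\det T_{j-1}$. In the rule of [5], a $2\times2$ pivot is taken, and $d_j$ is skipped, when

$$|\tilde\delta_j|\le\omega\eta\gamma_{j+1}^2,\qquad \eta=\frac{\sqrt5-1}{2\|A\|},\qquad 0<\omega\le1.$$

The value $\omega=1$ gives the original algorithm. The next lemma shows that skipping never delays truncation, and that the estimate $\rho_j$ is reliable.

**Lemma 2.2** *Consider a $u$-run of length $k$, with $64k^3u\le1/(2\kappa)$ and $\varepsilon<1$. Let $j\le k$ be the first index with $\rho_j\le\varepsilon$. Then SYMMBK forms $d_j$, and $\|b-Ad_j\|\le\varepsilon+4\kappa\sqrt k\,u$.*

*Proof* By (2.3), all the coefficients have modulus at most $\|\hat A\|\le\frac32\|A\|<1/\eta$. In particular, the pivot blocks preceding index $j$ are nonsingular. If $d_j$ were skipped, (2.2) would give

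$$\rho_j=\rho_{j-1}\frac{\gamma_{j+1}}{|\tilde\delta_j|}\ge\frac{\rho_{j-1}}{\eta\gamma_{j+1}}>\varepsilon,$$

a contradiction.

Next, $y=T_j^{-1}e_1$ satisfies $\|v_1-\hat A(v_1\cdots v_j)y\|=\rho_j\le1$. Since $\|\hat A^{-1}\|\le2\kappa$, we have $\|y\|\le4\kappa$. Finally, (1.2) gives $\|b-Ad_j\|\le\rho_j+\sqrt j\,u\|y\|$. ∎

### 2.3 Green functions and the exponent

Let $E$ be a finite union of nondegenerate compact real intervals, or of closed discs with real centers. Its Green function $g$ is continuous on $\mathbb C$, vanishes on $E$, and is positive and harmonic elsewhere. The difference $g(z)-\log|z|$ is bounded at infinity, and enlarging $E$ decreases $g$. Every polynomial $p$ of degree at most $k$ satisfies the Bernstein–Walsh inequality

$$|p(z)|\le e^{kg(z)}\max_E|p|. \tag{2.5}$$

These facts can be found in [18].

For $\theta=(\theta_+,\theta_-)\in[0,\infty]^2$ with $\theta\ne0$, the left side of (1.3) increases with $\alpha$ and the right side does not. So (1.3) has a unique root $\alpha(\theta)\in(0,1]$. Since $\alpha(\theta)^2\le\theta_++\theta_-$, we set $\alpha(0)=0$. The function $\alpha(\theta)$ is continuous and nondecreasing in each argument, and $\alpha(\theta)<1$ unless $\theta=(\infty,\infty)$.

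For $\theta\ne0$ and $\alpha=\alpha(\theta)$, put

$$\beta_\pm=\arctan(\pi\theta_\pm/\alpha),\qquad \psi(y)=\cos(\alpha y-\beta_+),\quad 0\le y\le\pi. \tag{2.6}$$

The argument of the cosine runs from $-\beta_+$ to $\beta_-$, so $\int_0^\pi\psi^2\ge\pi/2$. Integration by parts gives

$$\int_0^\pi(\psi')^2+\pi\theta_+\psi(0)^2+\pi\theta_-\psi(\pi)^2=\alpha^2\int_0^\pi\psi^2. \tag{2.7}$$

If $\theta_+$ or $\theta_-$ is infinite, then $\psi$ vanishes at the corresponding endpoint and that term is read as zero.

## 3 The main result

Let $r_\pm\in\{0,1,\dots,\infty\}$ with $r_++r_-\ge1$. Consider all the scaled systems (1.1), of any order, with at most $r_+$ positive and $r_-$ negative distinct eigenvalues. Let

$$K=K(\kappa,u,\varepsilon,r_+,r_-)$$

be the least $k$ such that every $u$-run of length $k$, on every such system, has $\rho_j\le\varepsilon$ for some $j\le k$.

**Assumption 3.1** The parameters run through a sequence along which $\kappa\to\infty$ and

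$$u\le\kappa^{-10},\qquad B=\kappa^{o(1)},\qquad u\le\varepsilon\le\tfrac12,\qquad \frac{r_\pm}{\ell B}\to\theta_\pm\in[0,\infty],\qquad \frac\ell B\to\nu\in[0,\tfrac1{10}].$$

**Theorem 3.2** *Under Assumption 3.1,*

$$\alpha(\theta)\le\liminf\frac{\log K}{\log\kappa}\le\limsup\frac{\log K}{\log\kappa}\le\alpha\Big(\frac{\theta}{1-9\nu}\Big).$$

*In particular, $K=\kappa^{\alpha(\theta)+o(1)}$ if $\nu=0$. The same conclusions hold if eigenvalues are counted with multiplicity.*

The upper bound follows from Proposition 3.3 and the continuity of $\alpha$. The lower bound is Proposition 3.6, whose matrices have simple eigenvalues.

### 3.1 How long a perturbed run can last

**Proposition 3.3** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $u\le\kappa^{-10}$, $B\le\sqrt\kappa$ and $u\le\varepsilon<1$. Put $B'=B-9\ell$. Then*

$$K\le3Be^{C\sqrt\ell}\kappa^{\alpha},\qquad \alpha=\alpha\Big(\frac{r_+}{\ell B'},\frac{r_-}{\ell B'}\Big).$$

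*Within this number of steps, SYMMBK forms a vector $d_j$ with $\|b-Ad_j\|\le\varepsilon+4\kappa^2u$.*

*Proof* Let $\Delta=\kappa^7u/4$, and note that $4\Delta=\kappa^{-2}e^{-B'}$. Let $E$ be the union of the closed discs of radius $2\Delta$ centered at the eigenvalues of $A$, and let $g$ be its Green function.

*Step 1: the residual decreases at rate $g(0)$.* We use a Wronskian argument; see [13] for estimates of this every-other-step type. Take a run of length $k\le\kappa^2$. For $\kappa\ge256$ we have $64k^3u\le\Delta$, so the spectrum of the matrix $\hat A$ of Lemma 2.1 is within $\Delta$ of that of $A$. We may assume $\gamma_2,\dots,\gamma_{k+1}>0$, since otherwise some $\rho_j$ vanishes.

For $j\le k+1$ put $\xi_j(z)=v_j^T(\hat A-zI)^{-1}v_1$. By (2.3), $\xi_j(z)=O(|z|^{-j})$ at infinity. On $\partial E$ we have $|\xi_j|\le1/\Delta$. The maximum principle, applied to $\log|\xi_j|+jg$, yields

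$$|\xi_j(0)|\le\Delta^{-1}e^{-jg(0)}.$$

Again by (2.3), the expression $\gamma_j\xi_{j-1}(0)+\delta_j\xi_j(0)+\gamma_{j+1}\xi_{j+1}(0)$ equals $1$ for $j=1$ and $0$ for $2\le j\le k$. Multiplying by $p_j(0)$, summing and using (2.1), we find

$$\gamma_{k+1}\big(p_k(0)\xi_{k+1}(0)-p_{k+1}(0)\xi_k(0)\big)=1.$$

Since $\gamma_{k+1}\le2$, relation (2.2) gives

$$\min\{\rho_{k-1},\rho_k\}\le4\Delta^{-1}e^{-kg(0)}\le u^{-1}e^{-kg(0)}. \tag{3.1}$$

*Step 2: a lower bound for $g(0)$, wherever the eigenvalues lie.* Use the coordinates $z=e^{t+iy}$. Let $t_0=-\log(4\kappa)$, $t_1=\log4$ and $\ell'=t_1-t_0$.

Harnack's inequality in $|z|<1/(2\kappa)$ gives $g\le3g(0)$ for $t=t_0$. Since $E\subset\{|z|\le2\}$, we have $g\ge\log2$ for $t=t_1$. Thus $w=\log g$ satisfies, for all $y$,

$$w(t_1,y)-w(t_0,y)\ge\Lambda:=\log\frac{\log2}{3g(0)}. \tag{3.2}$$

We seek an upper bound for $\Lambda$, so we may assume $\Lambda\ge0$.

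Off $E$ we have $w_{tt}+w_{yy}+|\nabla w|^2=0$. Hence integration by parts gives

$$\iint|\nabla\Phi-\Phi\nabla w|^2\,dt\,dy=\iint|\nabla\Phi|^2\,dt\,dy \tag{3.3}$$

for every Lipschitz function $\Phi$ with compact support in $\mathbb C\setminus(E\cup\{0\})$. Our $\Phi$ will be even in $y$, like $w$, so we integrate over $0<y<\pi$ only.

Take $\psi$ from (2.6), with $r_\pm/(\ell B')$ in place of $\theta_\pm$. Put $y_0=2/\kappa$ and $\sigma=1-2y_0/\pi$. We choose $\Phi=\zeta(t)\tilde\psi(y)\chi(z)$, where:

- $\zeta=1$ on $[t_0,t_1]$, and $\zeta$ falls linearly to zero over a unit interval on either side;
- $\tilde\psi(y)=\psi((y-y_0)/\sigma)$ on $[y_0,\pi-y_0]$, extended continuously by constants;
- $\chi(z)=\min\{1,\ \log^+(\mathrm{dist}(z,\mathrm{spec}\,A)/(4\Delta))/B'\}$.

The function $\chi$ vanishes near $E$. It equals $1$ outside the discs of radius $\kappa^{-2}$ around the eigenvalues. On those discs $\zeta=1$, and $\tilde\psi$ equals $\psi(0)$ or $\psi(\pi)$ according to the sign of the eigenvalue.

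The Dirichlet integral is conformally invariant, so each distinct eigenvalue contributes at most $\pi/B'$ to $\iint|\nabla\chi|^2$. With $\Psi=\int_0^\pi\psi^2\ge\pi/2$, identity (2.7) gives

$$\iint|\nabla\Phi|^2\le\frac{\ell'+1}{\sigma}\int_0^\pi(\psi')^2+2\pi+\frac{\pi}{B'}\big(r_+\psi(0)^2+r_-\psi(\pi)^2\big)\le\Big(\frac{(\ell'+1)\alpha^2}{\sigma}+4\Big)\Psi.$$

On the rectangle $[t_0,t_1]\times[y_0,\pi-y_0]$ we have $\Phi=\tilde\psi(y)$. There the integrand on the left of (3.3) is at least $\tilde\psi^2w_t^2$. By (3.2) and the Cauchy–Schwarz inequality, the left side is at least $\sigma\Psi\Lambda^2/\ell'$. Therefore

$$\Lambda\le\frac{(\ell'+1)\alpha+2\sqrt{\ell'}}{\sigma}=\alpha\ell+O(\sqrt\ell).$$

This proves $1/g(0)\le e^{C\sqrt\ell}\kappa^\alpha$.

*Step 3: conclusion.* Take $k=\lceil2Be^{C\sqrt\ell}\kappa^\alpha\rceil$, which is at most $\kappa^2$ for large $\kappa$. The right side of (3.1) is then at most $u\le\varepsilon$. Lemma 2.2 gives the last assertion. ∎

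The use of logarithmic cutoffs, which turns many small holes into the boundary terms of (2.7), is familiar from homogenization theory [7].

### 3.2 How a constant bias attains the bound

A lower bound for polynomials on small intervals does not by itself produce a slow run. We need errors that force the polynomials $p_j$ to stay bounded on whole intervals, although $A$ has a single eigenvalue in each of them. The following scheme achieves this.

> **Biased Lanczos process**
>
> **Data:** $q_0=0$, $q_1=b$, $\gamma_1=0$, $u>0$.
>
> **Do** $j=1,2,\dots$
>
> $\qquad x_j=Aq_j-\gamma_jq_{j-1}$, $\quad\delta_j=q_j^Tx_j+u$;
>
> $\qquad\gamma_{j+1}=\|x_j-\delta_jq_j\|$, $\quad q_{j+1}=(x_j-\delta_jq_j)/\gamma_{j+1}$.
>
> **End Do**

Since $q_j^T(x_j-\delta_jq_j)=-u$, the process never breaks down, and

$$\gamma_{j+1}q_j^Tq_{j+1}=-u,\qquad j\ge1. \tag{3.4}$$

It is a $u$-run with $f_j=0$, and $q_j=p_j(A)b$.

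**Lemma 3.4** *Let $A=\mathrm{diag}(\lambda_i)$, with eigenvalues at mutual distance at least $5u$, and let the unit vector $b$ have nonzero entries $b_i$. Then the polynomials of the biased process satisfy, for all $i$ and $j$,*

$$p_j(z)^2\le2/b_i^2\qquad\text{for }z\in[\lambda_i,\lambda_i+ub_i^2].$$

*Proof* Fix a real $z$ outside the spectrum, and let $G=(zI-A)^{-1}$. Define

$$N_j=q_j^TGq_j,\qquad M_j=\gamma_{j+1}q_j^TGq_{j+1}+\tfrac12,\qquad M_0=\tfrac12.$$

With $y=(z-\delta_j)q_j-\gamma_jq_{j-1}$ we have $\gamma_{j+1}q_{j+1}=y-G^{-1}q_j$. Multiplying by $q_j^TG$ gives

$$M_j=(z-\delta_j)N_j-M_{j-1}. \tag{3.5}$$

By (3.4), $q_j^TG^{-1}q_j=q_j^Ty+u$. Hence $\gamma_{j+1}^2N_{j+1}=y^TGy-q_j^Ty+u$. For $j\ge2$, (3.4) also gives $q_j^Ty=z-\delta_j+u$. The two terms in $u$ cancel, leaving

$$\gamma_{j+1}^2N_{j+1}=(z-\delta_j)^2N_j-2(z-\delta_j)M_{j-1}+\gamma_j^2N_{j-1}. \tag{3.6}$$

For $j=1$ we have $q_1^Ty=z-\delta_1$, and (3.6) holds with $u$ in place of its last term.

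Now equip $\mathbb R^2$ with the symmetric bilinear form whose matrix is

$$\begin{pmatrix}N_1&1/2\\1/2&u\end{pmatrix}.$$

Define $P_j\in\mathbb R^2$ by the recurrence (2.1), starting from $P_1=(1,0)$ and reading $\gamma_1P_0$ as $(0,1)$. The numbers $\langle P_j,P_j\rangle$ and $\gamma_{j+1}\langle P_j,P_{j+1}\rangle$ satisfy (3.5)–(3.6), with the same initial values as $N_j$ and $M_j$. So they coincide with them. Writing $P_j=(p_j(z),s_j)$, we obtain

$$N_j=N_1p_j(z)^2+p_j(z)s_j+us_j^2\ge\Big(N_1-\frac1{4u}\Big)p_j(z)^2. \tag{3.7}$$

Let $z=\lambda_i+t$ with $0<t\le ub_i^2$. The other eigenvalues are at distance at least $4u$ from $z$. Hence $N_j\le1/t$, while

$$N_1-\frac1{4u}\ge\frac{b_i^2}t-\frac1{2u}\ge\frac{b_i^2}{2t}.$$

The claim follows from (3.7), and extends to $t=0$ by continuity. ∎

The identity in (3.7) was suggested by the Pell-type equations for Akhiezer's orthogonal polynomials on several intervals [1].

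As in [14], we will spread the eigenvalues over all scales. The next lemma estimates the potential of such a configuration.

**Lemma 3.5** *Fix $\alpha\in(0,1)$, and let $0<h\le1/2$ and $0<\tau\le h/2$. Take an $h$-periodic family of intervals of length $\tau$, one in each cell $[ih,(i+1)h]$. Let the measure $\mu$ spread mass $h$ uniformly on each interval. For $z=e^{t+iy}$ with $|y|\le\pi$,*

$$e^{-\alpha t}\int e^{\alpha s}\log|1-ze^{-s}|\,d\mu(s)\ge\frac{\pi\cos\alpha(\pi-|y|)}{\alpha\sin\pi\alpha}-Ch\log\frac1h-\mathbf 1_{\{|y|\le2h\}}\,e^{2h}h\log\frac1\tau,$$

*where $C$ depends only on $\alpha$.*

*Proof* Put $x=s-t$ and $D(x)=|1-e^{iy-x}|$. The integrand, including the factor $e^{-\alpha t}$, is $F(x)=e^{\alpha x}\log D(x)$. Let $\tilde F(x)=e^{\alpha x}\log\max\{D(x),h\}$.

We use the classical formula

$$\int_0^\infty\rho^{\alpha-1}\log(1+\zeta/\rho)\,d\rho=\frac{\pi\zeta^\alpha}{\alpha\sin\pi\alpha},\qquad|\arg\zeta|<\pi,$$

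whose real part extends continuously to the cut. With $\zeta=-e^{iy}$, it shows that $\int F\,dx$ is the first term of the asserted bound. Clearly $\int\tilde F\,dx\ge\int F\,dx$.

The function $D$ has at most two intervals of monotonicity. For $|x|>1$, the derivative of $\tilde F$ decays exponentially, uniformly in $y$. So $\tilde F$ has total variation at most $C\log(1/h)$. Both $\mu$ and Lebesgue measure give mass $h$ to each cell. Their integrals of $\tilde F$ therefore differ by at most $Ch\log(1/h)$.

Finally, $\tilde F\ne F$ only where $D(x)<h$. There $|iy-x|\le2D(x)$. Hence $\tilde F=F$ if $|y|>2h$, and in any case

$$\tilde F(x)-F(x)\le e^{2h}\log^+(2h/|x|).$$

In the $\mu$-integral of this logarithm, the interval nearest to $t$ contributes at most $h(1+\log(4h/\tau))$. The other intervals are at distance at least $h/4$ from $t$, and contribute $O(h)$ in total. Combining these estimates proves the lemma. ∎

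**Proposition 3.6** *Let $\kappa\to\infty$ with $5u\kappa\le1$, $B=\kappa^{o(1)}$ and $r_\pm/(\ell B)\to\theta_\pm$, where $\theta\ne0$. Fix $\alpha_0<\alpha(\theta)$. For all large $\kappa$ there is a scaled system (1.1) with simple eigenvalues, at most $r_+$ positive and $r_-$ negative, on which the biased process gives*

$$\rho_j>\tfrac12\qquad\text{for all }j\le\kappa^{\alpha_0}.$$

*Whenever $d_j$ exists, $\rho_j$ is the norm of its true residual.*

*Proof* Choose finite $\theta'_\pm$, with $\theta'_\pm=0$ if $\theta_\pm=0$ and $0<\theta'_\pm<\theta_\pm$ otherwise. Choose also $c\in(0,1)$. By continuity, these choices can be made so that $\alpha:=\alpha(c\theta')>\alpha_0$.

Then $0<\alpha<1$. The angles $\beta_\pm$ given by (2.6) for $c\theta'$ lie in $[0,\pi/2)$. Below, constants may depend on $c$ and $\theta'$. A half-axis with $\theta'_\pm=0$ carries no eigenvalues and no measure.

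*Step 1: the system.* Let

$$m_\pm=\lfloor\theta'_\pm\ell B\rfloor,\qquad m=m_++m_-,\qquad a=\frac m\kappa,\qquad h_\pm=\frac{\log(1/a)}{m_\pm},\qquad\tau=\frac u{4m}.$$

Since $\ell\le B=\kappa^{o(1)}$, we have $m\to\infty$ and $m=\kappa^{o(1)}$. Moreover,

$$h_\pm\to0,\qquad h_\pm\log(1/\tau)\to1/\theta'_\pm. \tag{3.8}$$

The diagonal matrix $A$ has the $m$ eigenvalues $\pm\exp(-(i-\frac12)h_\pm)$, $1\le i\le m_\pm$. The corresponding entries of $b$ equal $(2m)^{-1/2}$. We add one eigenvalue $\lambda_0$ of modulus $1/\kappa$, on a half-axis with $\theta_\pm>0$, and set $b_0=2^{-1/2}$.

For large $\kappa$ the bounds $r_\pm$ are respected. Also, since $ah_\pm\ge\log(1/a)/\kappa$, the eigenvalues are at mutual distance at least $1/\kappa\ge5u$.

Let $\mu_+$ and $\mu_-$ be the measures of Lemma 3.5 with periods $h_+$ and $h_-$. The intervals of $\mu_+$ start at the midpoints of the cells, and those of $\mu_-$ end there. Define

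$$E=\bigcup_\pm\{\pm e^s:\ s\in\operatorname{supp}\mu_\pm,\ \log a\le s\le0\}.$$

Each component of $E$ lies in $[\lambda,\lambda+u/(2m)]$ for an eigenvalue $\lambda\ne\lambda_0$. Lemma 3.4 gives

$$\max_E|p_j|\le2\sqrt m\qquad\text{for all }j. \tag{3.9}$$

*Step 2: the Green function $g$ of $E$ is small near the origin.* Put

$$U(z)=\sum_\pm\frac{\alpha\sin\beta_\pm}{\pi}\int e^{\alpha s}\log|1\mp ze^{-s}|\,d\mu_\pm(s).$$

Apply Lemma 3.5 at $z=e^{t+iy}$ and at $-z$. Because $\beta_++\beta_-=\pi\alpha$, the main terms add up to

$$\frac{\sin\beta_+\cos\alpha(\pi-|y|)+\sin\beta_-\cos\alpha y}{\sin\pi\alpha}=\cos(\alpha|y|-\beta_+).$$

This quantity is at least $\min_\pm\cos\beta_\pm$. It equals $\cos\beta_+$ at $y=0$ and $\cos\beta_-$ at $|y|=\pi$.

The terms with the indicator occur only within an angle $2h_\pm$ of the corresponding half-axis. By (3.8), their size tends to

$$\frac{\alpha\sin\beta_\pm}{\pi\theta'_\pm}=c\cos\beta_\pm.$$

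The remaining errors tend to zero. Since $c<1$, there is a constant $c_0>0$ such that, for large $\kappa$,

$$U(z)\ge2c_0|z|^\alpha\qquad\text{for all }z.$$

Let $W$ be defined like $U$, but with the integrals restricted to $s\ge\log a$. It is continuous, and harmonic in the open unit disc off $E$. From $\log|1\mp ze^{-s}|\le\log(1+|z|e^{-s})$ we get

$$U(z)-W(z)\le Ca^\alpha\big(1+\log^+(|z|/a)\big)\le c_0|z|^\alpha+C_1a^\alpha.$$

The same inequality gives $W(z)\le Ca^\alpha$ for $|z|\le a$.

Thus $W+C_1a^\alpha$ is nonnegative everywhere, and at least $c_0$ on the unit circle. The set $E\subset[-1,1]$ contains an interval of length at least $\tau/2$. Comparison with the Green function of that interval gives $g\le\log(18/\tau)\le2B$ on the unit circle. By the maximum principle, $g\le(2B/c_0)(W+C_1a^\alpha)$ in the unit disc. Hence

$$g(z)\le C_2Ba^\alpha\qquad\text{for }|z|\le a. \tag{3.10}$$

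*Step 3: stagnation.* Let $j\le a^{-\alpha}/(C_2B)$. By (2.5), (3.9) and (3.10), we have $|p_{j+1}|\le2e\sqrt m$ on $|z|\le a$. Since $|\lambda_0|=a/m$, the Schwarz lemma gives

$$|p_{j+1}(0)-p_{j+1}(\lambda_0)|\le4e/\sqrt m.$$

On the other hand, $b_0p_{j+1}(\lambda_0)$ is an entry of the unit vector $q_{j+1}$, so $|p_{j+1}(\lambda_0)|\le\sqrt2$. For large $\kappa$ we conclude that $|p_{j+1}(0)|<2$. By (2.2), this means $\rho_j>1/2$.

Finally, $a^{-\alpha}/(C_2B)=\kappa^{\alpha-o(1)}$ eventually exceeds $\kappa^{\alpha_0}$. The last assertion holds because all the $f_j$ vanish. ∎

This completes the proof of Theorem 3.2.

## 4 Consequences for Newton's equation

In large scale optimization the positive spectrum of the Hessian is usually unrestricted. This is the case $r_+=\infty$.

**Corollary 4.1** *Let Assumption 3.1 hold with $r_+=\infty$. Then:*

- *$K=\kappa^{1/2+o(1)}$ if and only if $r_-=o(\log\kappa\,\log(1/u))$;*
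- *$K=\kappa^{1+o(1)}$ if and only if $r_-/(\log\kappa\,\log(1/u))\to\infty$;*
- *if $\nu=0$ and $0<\theta_-<\infty$, then $K=\kappa^{\alpha+o(1)}$, where $\alpha\in(\frac12,1)$ solves $\alpha\tan(\pi(\alpha-\frac12))=\pi\theta_-$.*

*Proof* By Theorem 3.2, all the limit points of $\log K/\log\kappa$ lie between $\alpha(\infty,\theta_-)$ and $\alpha(\infty,10\theta_-)$. Both numbers equal $1/2$ if $\theta_-=0$ and $1$ if $\theta_-=\infty$. Otherwise both lie in $(\frac12,1)$. The last item is (1.3) with $\theta_+=\infty$. ∎

Thus, under Assumption 3.1, SYMMBK keeps the exponent of the convex case exactly when the number of digits is large compared with $r_-/\log\kappa$. By Lemma 2.2, no choice of the pivoting parameter $\omega\in(0,1]$ changes this threshold.

The contrast with exact arithmetic is large. An exact run is a $u$-run for every $u$. Choosing $B=(r_-+10)\ell$ shows that, for fixed $\varepsilon$, it needs at most $\kappa^{1/2+o(1)}$ steps whenever $r_-=\kappa^{o(1)}$. On the other hand, take $u=\kappa^{-10}$ and $r_\pm=\lfloor\ell^3/2\rfloor$. Proposition 3.6 gives systems of order at most $\log^3\kappa$, which the exact process solves in that many steps. The biased process needs $\kappa^{1-o(1)}$ steps merely to halve their residual.

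The positive definite setting of [14] is the case $r_-=0$, and the same argument applies.

**Corollary 4.2** *Let Assumption 3.1 hold with $r_-=0$. Then $K=\kappa^{o(1)}$ if and only if $\theta_+=0$, and $K=\kappa^{1/2+o(1)}$ if and only if $\theta_+=\infty$. If $\nu=0$ and $0<\theta_+<\infty$, the exponent is the root in $(0,\frac12)$ of $\alpha\tan\pi\alpha=\pi\theta_+$.*

Replacing SYMMBK by MINRES does not change the exponent at small tolerances. The residual estimate of MINRES at step $k$ is $(\sum_{j=0}^k\rho_j^{-2})^{-1/2}$, see [8]. It lies between $\min_j\rho_j/\sqrt{k+1}$ and $\min_j\rho_j$. Hence Propositions 3.3 and 3.6 give Theorem 3.2 for this estimate too, provided that $u\le\varepsilon\le1/\kappa$.

## 5 Conclusions

Under Assumption 3.1, the worst-case cost of solving Newton's equation by a perturbed Lanczos process is governed by the numbers of positive and negative eigenvalues, measured in units of $\log\kappa\,\log(1/u)$. When $\log(1/u)\gg\log\kappa$, equation (1.3) gives the exact exponent. A constant bias in the diagonal coefficients attains it, so Greenbaum's interval model is sharp in this sense even for simple eigenvalues.

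The result has three limitations. When $u$ is a fixed power of $\kappa$, our two bounds on the exponent differ in general. The errors committed in the tridiagonal factorization and in forming $d_j$ are not included in the model. Finally, it remains open whether the same exponent is attained under rounding to nearest or under random errors.
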